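# Exact K-means clustering of log-concave samples: the stable rank replaces the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact minimization of the K-means index, for fixed $K$, on $N$ independent points of $\mathbb R^p$ whose density is at most a constant times a log-concave density. No separation between clusters is assumed. Let $r$ be the stable rank of the covariance matrix, and let $N$ exceed a fixed polynomial in $r+\log p$. We show that principal directions and single-point transfers can be combined to find a global minimum, with probability at least $1-1/N$, in $p^{O(1)}N^{O(r)}$ operations of real arithmetic. The classical bound is $N^{O(p)}$. Under the randomized Exponential Time Hypothesis, the exponent cannot be lowered to $o(r/\log r)$.

Keywords: K-means; principal direction divisive partitioning; local minima; average-case complexity

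## 1. Introduction and problem statement

Let $M=[x_1,\dots,x_N]\in\mathbb R^{p\times N}$ be a data set, with $p\ge2$, and fix $K\ge2$. A partition into non-empty clusters $M_1,\dots,M_K$, with centroids $w_1,\dots,w_K$, is judged by the index

$$J=\sum_{a=1}^K\sum_{x_i\in M_a}|x_i-w_a|^2. \tag{1}$$

We want a partition that attains the minimum $J^*$ *exactly*.

Savaresi and Boley [22] compared two substitutes for this task when $K=2$: the K-means iteration and Principal Direction Divisive Partitioning (PDDP) [8]. For infinitely many points filling an ellipse with semi-axes $1$ and $a<1$, they showed that each K-means step multiplies the slope of the splitting line by $a^2$. On finite samples they found that the iteration map becomes a staircase with several equilibria, and that neither method reliably gives the best partition. Exact minimization being out of reach, they measured both methods against the best result of many runs.

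Later and related work falls into three groups:

- The minimum can be computed in time $N^{O(Kp)}$ [15]. If $p$ is unrestricted, the problem is NP-hard already for $K=2$ [3].
- It can be approximated to any fixed relative accuracy in polynomial time [17], also after projection on a few principal directions [10]. These schemes take exponential time at accuracy polynomially small in $N$.
- Exact solutions are available under stability or separation hypotheses [4,6]. Sufficient separation also lets K-means recover planted labels [20]. These results do not cover a sample from an ellipsoid, whose optimal boundary crosses its densest part.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of the covariance matrix $\Sigma$ of the source. Its *stable rank* is

$$r=\sum_j\lambda_j^2/\lambda_1^2 . \tag{2}$$

Our main result (Proposition 2) is that, on random data, $r$ can replace $p$ in the exponent. It assumes independent points, a density at most $L$ times a log-concave one, and

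$$N\ge C\,(r+\log p)^{40}, \tag{3}$$

where $C$ depends only on $K$ and $L$. Then, with probability at least $1-1/N$, an optimal partition is found in $p^{O(1)}N^{O(r)}$ operations.

For an ellipsoid with semi-axes $1=a_1\ge a_2\ge\cdots$ we have $r=\sum_j a_j^4$. With $a_j=j^{-0.3}$, for example, the time is polynomial in $N$ and $p$, although any fixed number of axes carries a vanishing share of the variance. We know of no earlier polynomial bound for such sources in growing dimension. Proposition 3 gives a conditional lower bound that matches the exponent up to a factor $\log r$.

The method builds on the two observations of [22]. Short axes should take care of themselves by contraction, so only the long ones are searched. The staircase then leaves a few labels in doubt, and these are enumerated. The difficulty is to prove that few points lie near the optimal boundary, since that boundary depends on the same points through $p$ parameters.

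Section 2 presents the algorithm. Section 3 analyzes the optimal partition, and Section 4 derives the guarantee and the lower bound.

## 2. K-means, PDDP and an exact algorithm

Let $w$ be the centroid of $M$, $e$ the row vector of $N$ ones, and $\tilde M=M-we$. A labeling of the points is described by the indicator vectors $\chi_a\in\{0,1\}^N$ of its clusters. For $v\in\mathbb R^K$, let $\operatorname{gap}(v)$ be the largest entry minus the second largest. It changes by at most $2\max_a|v_a-v'_a|$ when $v$ is replaced by $v'$.

A partition is *stable* if no transfer of one point to another cluster decreases $J$. This is Hartigan's stopping rule [13]. Optimal partitions are stable.

**Exact partitioning: the algorithm.** The input is $M$, $K$ and an integer $m\ge1$.

Step 1. Compute $\Gamma=\tilde M^T\tilde M-\hat\tau(I-e^Te/N)$, with $\hat\tau$ chosen so that $\operatorname{tr}\Gamma=0$, and diagonalize it.

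Step 2. Run Steps 3 and 4 for every choice of the following parameters:

- a scale $\theta=2^j\|\Gamma\|_F$, with $j$ an integer and $|j|\le\log_2N$;
- the projector $\Pi$ on some number, at most $m$, of leading eigenvectors of $\Gamma$;
- for each $a$, an integer $1\le n_a\le N$ and a multiple $\beta_a$ of $\theta/N^2$ with $|\beta_a|\le\theta$;
- for each $a$, a combination $z_a$ of those eigenvectors whose coefficients are multiples of $N^{-2}$ in $[-N,N]$.

Step 3. Start from any labeling, empty clusters being allowed. Transfer single points as long as a transfer increases

$$H=\sum_a\left[\frac{\chi_a^T\Gamma\chi_a-\theta|\Pi\chi_a-z_a|^2}{n_a}-\beta_a\,e\chi_a\right] \tag{4}$$

by more than $\theta/N^2$.

Step 4. Rank the points $1,2,\dots,N$ by increasing value of $\hat g_i=\operatorname{gap}\big((2(\Gamma\chi_a)_i/n_a-\beta_a)_a\big)$. List every labeling that differs from the current one on a set whose ranks sum to at most $(m\log N)^2$.

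Step 5. Return the listed partition with the smallest $J$.

**Exact partitioning: remarks.**

The eigenvectors of $\Gamma$ orthogonal to $e^T$ are right singular vectors of $\tilde M$. PDDP uses only the signs of the first one. Here several of them anchor a local search.

Three ingredients are borrowed. Enumeration on a leading eigenspace is used in [5]. Correcting the diagonal of a Gram matrix is standard in high-dimensional spectral clustering [1]. Searching over the variables that are cheapest to change is the idea of algorithms for random knapsack problems [7,11].

There are $N^{O(m)}$ choices in Step 2. Since $|H|=O(\theta N^3)$, Step 3 makes polynomially many transfers. With $W=m\log N$, the number of labelings in Step 4 is at most

$$\exp(W)\prod_{j\ge1}\big(1+K\exp(-j/W)\big)\le N^{(K+1)m}.$$

Values of $J$ can be compared using $\Gamma$ alone. The total cost is therefore one diagonalization and $O(pN^2)+N^{O(m)}$ operations of real arithmetic.

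The analysis uses the following hypothesis.

**Assumption.** The points are independent with law $\mu$, and $\mu\le L\mu_0$ for some probability law $\mu_0$ with a log-concave density.

- With $L=1$ this covers Gaussian laws and uniform laws on ellipsoids or other convex bodies.
- A mixture of $k$ Gaussians with a common covariance, and means within Mahalanobis distance $\Delta$ of each other, is covered with $L=2^{k/2}\exp(\Delta^2/2)$. It suffices to take one component and double its variance along the affine span of the means.
- No spectral gap or uniqueness of the population optimum is required. The algorithm does not know $\mu$, $\mu_0$ or $\Sigma$.

## 3. Theoretical results on the optimal partition

The constants $C,c>0$, and those in $O(\cdot)$, depend only on $K$ and $L$. We choose, in this order, a large constant $\Lambda$, a small constant $\varepsilon$, and a lower bound on $N$. Until Proposition 2, dependence on $\Lambda$ and $\varepsilon$ is displayed.

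The algorithm is invariant under similarities. We may thus assume that $\mu$ has mean zero, $\Sigma$ is diagonal and $\lambda_1=1$. Put

$$\tau=\operatorname{tr}\Sigma,\qquad R=r\log N+\log p,\qquad k_0=\lceil\varepsilon^{-3}R\rceil .$$

By Eq. (3), $R\le N^{1/30}$. A partition is called *competitive* if it is stable and $J\le J^*+\varepsilon N$.

**(a) *Long and short axes.*** Write $x=(\xi,y)$, where $\xi$ consists of the $D$ coordinates with $\lambda_j>\varepsilon$. Then $1\le D\le r/\varepsilon^2$, and $\xi$ has total variance at most $r/\varepsilon$. Let $\Xi$ have rows $\xi_i^T$. Let $A_{ij}=y_i\cdot y_j$ for $i\ne j$, and $A_{ii}=0$. The matrix $G=M^TM-\tau I$ equals $\Xi\Xi^T+A$ off the diagonal.

Put
$$t^\circ(x)=1+\big||x|^2-\tau\big|+x^T\Sigma x,\qquad t_i=\min\{t^\circ(x_i),C_0R^2\},$$
where $C_0$ is fixed in item (d). We measure the interaction within a set $S$ of indices by

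$$Q(S)=\max_{u,v}u^TAv+\varepsilon\max_u|\Xi^Tu|^2+\varepsilon|S|^2+\varepsilon^{-2}\sum_{i\in S}t_i . \tag{5}$$

Here $u,v$ are supported in $S$ and have entries in $[-1,1]$. The quantity $Q(S)$ increases with $S$ and depends only on the points of $S$.

**(b) *Moment estimates.*** We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, also for random vectors. The following facts are used; for the first three see [9,19].

- Marginals of log-concave functions are log-concave. Affine images, products and hyperplane sections of log-concave laws are log-concave.
- A real log-concave $X$ satisfies $\mathbb E\exp(c|X|/\|X\|_2)\le2$. If its variance is one, its density $f$ and distribution function $F$ satisfy $c\min(F,1-F)\le f\le1$.
- A centered log-concave density in the plane with identity covariance is at most $C\exp(-c|z|)$.
- (Paouris' inequality [2].) A log-concave vector satisfies $\|X\|_q\le C(\mathbb E|X|+\sup_{|v|=1}\|v\cdot X\|_q)$.
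- (Klartag [16].) An isotropic log-concave law in dimension at most $p$ has Poincaré constant at most $C\log p$. Consequently [21], $\|f-\mathbb Ef\|_q\le Cq\sqrt{\log p}\,\|\nabla f\|_q$ for $q\ge2$.

Let $x_1,\dots,x_k$ be independent and log-concave, not necessarily centered or identically distributed, with $\mathbb Ex_ix_i^T\preceq C\Sigma$. Let $u,v\in[-1,1]^k$ and $q\ge\max(k,2)$. Multiplying exponential moments gives $\|\sum u_i\,z\cdot x_i\|_q\le Cq|\Sigma^{1/2}z|$ for every $z$. This also bounds the mean of the sum. Paouris' inequality then gives, for any matrix $W$,

$$\Big\|W\sum u_ix_i\Big\|_q\le C\Big(\sqrt{k\operatorname{tr}(W\Sigma W^T)}+q\|W\Sigma W^T\|^{1/2}\Big). \tag{6}$$

Next,

$$\Big\|\sum_{i\ne j}u_iv_j\,y_i\cdot y_j\Big\|_q\le Cq\big(\sqrt{kr}+\varepsilon q\big). \tag{7}$$

Indeed, the sum is four times the average, over subsets $B$, of $(\sum_{i\in B}u_iy_i)\cdot(\sum_{j\notin B}v_jy_j)$. Condition on the second factor, use the scalar bound, and then apply Eq. (6) with $Wx=\Sigma^{1/2}(0,y)$. The same proof works with $x$ in place of $y$ and $1$ in place of $\varepsilon$.

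For a single such point,

$$\big\||x|^2-\mathbb E|x|^2\big\|_q\le C(qR+q^2). \tag{8}$$

To see this, let $x'$ be the projection on the first $\lceil q^2\rceil$ coordinates, and $x''=x-x'$. Equation (6) gives $\||x'|^2\|_q\le Cq^2$. Since $\lambda_j\le\sqrt{r/j}$, it also gives $\|\Sigma^{1/2}x''\|_q\le C\sqrt r$. Klartag's bound, applied after whitening, shows that $|x''|^2$ fluctuates by at most $Cq\sqrt{r\log p}\le CqR$.

Call a log-concave law *admissible* if $\mathbb Exx^T\preceq C\Sigma$ and $|\mathbb E|x|^2-\tau|\le CR$. For such a law, $\|t^\circ\|_q\le C(qR+q^2)$. Using the truncation when $q>R$, we get $\|t_i\|_q\le CqR$ for all $q\ge2$. Hence $\mathbb E\exp(ct_i/R)\le2$, and $\|\sum_{i\le k} t_i\|_q\le CqR$ for $q\ge k$.

The maxima in Eq. (5) are attained on at most $4^k$ sign patterns, which costs a factor at most $4$ in $\|\cdot\|_q$. For $k$ independent admissible points and $q\ge\max(k,k_0)$, we obtain $\|Q\|_q\le C\varepsilon q^2$. By Markov's inequality there is a constant $C_1$ such that

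$$\mathbb P(Q>C_1\varepsilon q^2)\le \exp(k-q)\qquad\text{for all }q\ge k_0. \tag{9}$$

For $q<k$ this bound is trivial.

Finally, $\mu_0$ is admissible. Suppose $z\cdot x$ has standard deviation $s$ under $\mu_0$. Its density under $\mu$ is at most $L/s$, so $z^T\Sigma z\ge s^2/(12L^2)$. Its two means differ by at most $\sqrt Ls$. This proves the first condition. The second follows from Eq. (8) and $\mu\le L\mu_0$.

**(c) *Points on a hyperplane.*** Let $\delta>0$ be a constant, fixed in item (e). Call an affine function $h$ *central* if $\mu_0(h\ge\delta)\ge\delta$ and $\mu_0(h\le-\delta)\ge\delta$. We claim that, under $\mu_0$, a central $h$ has density at most $C$, and that the law of $x$ given $h=u$ is admissible for $|u|\le\delta$.

The variance of $h$ is at least $\delta^3$, which gives the density bound. Let $\tilde h$ be its standardized version, with density $f$ and distribution function $F$. Let $\nu_u$ be the law of $x$ given $\tilde h=u$. The interval $T$ on which $\delta/2\le F\le1-\delta/2$ lies in $[-C,C]$, and $f\ge2c_0$ on it for a constant $c_0>0$. The levels in the claim are at distance at least $\delta/2$ from the ends of $T$.

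Any linear function is a combination of $1$, $\tilde h$ and a standardized affine function uncorrelated with $\tilde h$. The planar density bound therefore gives $\mathbb E_{\nu_u}xx^T\preceq C\Sigma$ on $T$.

The function $(u,s)\mapsto f(u)\,\nu_u(|x|^2\le s)$ is a marginal of a log-concave function. Hence

$$s(u)=\inf\{s: f(u)\,\nu_u(|x|^2\le s)\ge c_0\}$$

is convex on $T$. Both $\{|x|^2\le s(u)\}$ and $\{|x|^2\ge s(u)\}$ have $\nu_u$-probability at least $c_0$. Thus $c_0|s(u)-s'|\le\mathbb E_{\nu_u}\big||x|^2-s'\big|$ for every number $s'$.

Taking $s'=\tau$ and integrating gives $\int_T|s(u)-\tau|\,du\le CR$. By convexity, $|s(u)-\tau|\le CR$ at distance at least $\delta/2$ from the ends. Taking $s'=\mathbb E_{\nu_u}|x|^2$ and using Eq. (8) completes the proof of the claim.

**(d) *Regular samples.*** With probability at least $1-1/(2N)$ the sample is *regular*, meaning that the following four properties hold.

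(i) $t_i=t^\circ(x_i)$ for all $i$.

For $C_0$ large, this follows from the moment bound with $q=3R$. In particular, the diagonal matrix $G-\Xi\Xi^T-A$ has $i$-th entry of modulus at most $t_i/\varepsilon$.

(ii) For every set $S$ of $k$ indices,

$$\Big|\sum_{i,j\in S}A_{ij}\Big|\le C\varepsilon Nk,\qquad \Big|\Sigma^{1/2}\sum_{i\in S}(0,y_i)\Big|\le C\varepsilon N,\qquad \Big|\sum_{i\in S}\xi_i\Big|\le Ck^{3/4}N^{1/4}.$$

Apply Eqs (6) and (7) under $\mu_0$ with $q=Ck(1+\log(N/k))$. Passing to $\mu$ and taking a union bound costs a factor $L^k\binom Nk$, which $\exp(-q)$ absorbs.

(iii) The empirical and true probabilities of every half-space of the $\xi$-space differ by at most $\varepsilon$.

This is the Vapnik–Chervonenkis inequality in dimension $D$.

(iv) For all $i$ and all $l,l'\le D$, the averages over $j$ of

$$G_{ij},\quad G_{jj},\quad G_{ij}^2,\quad G_{ij}\xi_{jl},\quad \xi_{jl}\xi_{jl'},\quad x_j^T\Sigma x_j$$

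are within $N^{-1/3}$ of $0$, $0$, $x_i^T\Sigma x_i$, $\lambda_l\xi_{il}$, $\Sigma_{ll'}$ and $r$, respectively.

Given $x_i$, the terms with $j\ne i$ are independent and have these means. By item (b), all terms have $\|\cdot\|_{60}\le CR^2$. The Marcinkiewicz–Zygmund inequality bounds the same norm of each deviation by $CR^2N^{-1/2}$. Each of the $O(N^2)$ conditions thus fails with probability $O(N^{-6})$.

With $P=I-e^Te/N$ we have $\Gamma=PGP-\kappa P$, where $\kappa$ makes the trace zero. Writing $G_i,\Gamma_i$ for rows, (iv) yields

$$\max_{i,j}|\Gamma_{ij}-G_{ij}|\le CN^{-1/3},\qquad |G_i|^2+|\Gamma_i|^2\le CNt_i,\qquad N/2\le\|\Gamma\|_F\le CN\sqrt r. \tag{10}$$

**(e) *The shape of a competitive partition.*** Consider a competitive partition of a regular sample. Let $\chi_a^*$ be its indicators, $n_a$ its cluster sizes, and $\bar\xi_a$ the centroids of its $\xi$-coordinates. For both $X=G$ and $X=\Gamma$, every partition into $K$ clusters satisfies

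$$J=\text{constant}-\sum_a\frac{\chi_a^TX\chi_a}{e\chi_a}.$$

By (i) and (ii), our partition is within $C\varepsilon N$ of optimal for the points $\xi_i$.

The first coordinate has density at most $C$ under $\mu$. By (iii), every interval of a suitable length $c$ contains at most $N/(4K)$ of its values. Splitting a cluster of at least $N/K$ points at the median of this coordinate therefore decreases the index of the $\xi_i$ by at least $cN$.

Merge clusters $a$ and $b$, and then split the largest cluster. Near-optimality forces

$$\frac{n_an_b}{n_a+n_b}|\bar\xi_a-\bar\xi_b|^2\ge cN.$$

By (ii), $|\bar\xi_a|^2\le C\sqrt{N/n_a}$. Taking for $b$ the largest cluster gives $cN\le C\sqrt{n_aN}$. Consequently

$$n_a\ge cN,\quad |\bar\xi_a|\le C,\quad |\bar\xi_a-\bar\xi_b|\ge c,\quad \chi_a^{*T}G\chi_a^*/n_a^2=|\bar\xi_a|^2+O(\varepsilon). \tag{11}$$

The affine function $h=|\xi-\bar\xi_b|^2-|\xi-\bar\xi_a|^2$ has average at least some constant $4c_1$ on cluster $a$. Let $k$ be the number of points of that cluster with $h\ge2c_1$. The sum of $h$ over them is at least $2c_1n_a$, and by (ii) it is at most $Ck^{3/4}N^{1/4}$. So $k\ge cN$, and (iii) gives $\mu(h\ge2c_1)\ge c$. The same holds for $-h$.

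By Chebyshev's inequality and $\mu\le L\mu_0$, we can now fix $\delta=\delta(K,L)$ with the following property: for small $\varepsilon$, *every affine function within $C\varepsilon$ of $h$ in $L_2(\mu)$ is central.*

For $X=G$ or $\Gamma$, define the scores

$$\phi^X_{ia}=2(X\chi_a^*)_i/n_a-\chi_a^{*T}X\chi_a^*/n_a^2 .$$

They are $O(t_i)$ by Eqs (10) and (11). Transferring point $i$ from its cluster $a$ to another cluster $b$ increases $J$ by

$$\frac{n_a\phi^X_{ia}-X_{ii}}{n_a-1}-\frac{n_b\phi^X_{ib}+X_{ii}}{n_b+1}=\phi^X_{ia}-\phi^X_{ib}+O(t_i/N).$$

Let $g_i$ be the smallest of these increases over $b\neq a$, and put $g(S)=\sum_{i\in S}g_i$. Stability means $g_i\ge0$, so

$$g_i=\operatorname{gap}(\phi_i^X)+O(t_i/N),\qquad g_i\le\phi^X_{ia}-\phi^X_{ib}+O(t_i/N)\quad(b\ne a). \tag{12}$$

**(f) *Removing the uncertain points.*** This is the key step. We show that a suitably chosen set of points near the boundary remains near a boundary computed without it.

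Let $\Omega$ be the set of tuples $\omega=(n_a,\beta_a,\zeta_a)_{a\le K}$ in which $n_a\in\{1,\dots,N\}$, while $\beta_a$ and the coordinates of $\zeta_a\in\mathbb R^D$ are multiples of $N^{-2}$ in $[-N,N]$. This set is deterministic and has at most $N^{CD}$ elements.

Given $\omega$ and $S$, let $(\chi'_a)$ be the lexicographically first labeling of the points *outside* $S$ that maximizes

$$\sum_a\big[\chi_a^TA\chi_a/n_a+\chi_a^T(2\Xi\zeta_a-\beta_ae^T)\big].$$

The vectors $\chi_a'$ vanish on $S$. Put $\psi_{ia}=2\zeta_a\cdot\xi_i-\beta_a+2(A\chi'_a)_i/n_a$. Since $A$ has zero diagonal, each point outside $S$ has a label maximizing $\psi_{ia}$. For $i\in S$ we have $\psi_{ia}=h_a(x_i)$, where

$$h_a(x)=2\zeta_a\cdot\xi-\beta_a+\frac2{n_a}\,y\cdot\sum_j\chi'_{aj}y_j .$$

For fixed $\omega$ and $S$, these affine functions are independent of the points of $S$. Call $(\omega,S)$ *critical* if all differences $h_a-h_b$ with $a\ne b$ are central and

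$$N\sum_{i\in S}\operatorname{gap}(\psi_i)\le2\Lambda Q(S). \tag{13}$$

For the partition of item (e), choose $\omega$ by rounding $(n_a,\ \chi_a^{*T}G\chi_a^*/n_a^2,\ \bar\xi_a)$. Choose $S$ to maximize $\Lambda Q(S)-Ng(S)$. We claim that $(\omega,S)$ is critical.

By (ii) and Eq. (11), $h_a$ is within $C\varepsilon$ of $2\bar\xi_a\cdot\xi-|\bar\xi_a|^2$ in $L_2(\mu)$. Centrality follows from item (e).

Let $S'$ consist of the points outside $S$ whose labels in $\chi'$ and $\chi^*$ differ. The vectors $\chi'_a-\chi_a^*$ are supported in $S\cup S'$, and

$$\psi_{ia}-\phi^G_{ia}=\frac2{n_a}\big(A(\chi'_a-\chi_a^*)\big)_i+O\Big(\frac{t_i}{\varepsilon N}\Big).$$

Hence $N\sum_{i\in S\cup S'}\max_a|\psi_{ia}-\phi^G_{ia}|\le CQ(S\cup S')$. Use the inequality of Eq. (12) on $S'$ and its equality on $S$. For a constant $C_2$ we get

$$Ng(S')\le C_2Q(S\cup S'),\qquad N\sum_{i\in S}\operatorname{gap}(\psi_i)\le Ng(S)+C_2Q(S\cup S').$$

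Take $\Lambda\ge2C_2$. Comparing the maximizer $S$ with $S\cup S'$ gives

$$\Lambda Q(S\cup S')-Ng(S')\le\Lambda Q(S),$$

and so $Q(S\cup S')\le2Q(S)$. Comparing it with the empty set gives $Ng(S)\le\Lambda Q(S)$. Equation (13) follows.

**(g) *Counting critical pairs.*** Here we do not condition on regularity. Fix $\omega$ and a set $S$ of size $k$. Condition on the other points, and suppose that centrality holds. We first show that, for $q\ge k_0$ and $W>0$,

$$\mathbb P\Big(N\sum_{i\in S}\operatorname{gap}(\psi_i)\le W,\ Q(S)>C_1\varepsilon q^2\Big)\le\frac{(CW/N)^k}{k!}\exp(k-q). \tag{14}$$

Replace $\mu$ by $\mu_0$ at a cost $L^k$. For each point, either its gap equals $|h_a-h_b|(x_i)<\delta$ for some pair $a,b$, or it is at least $\delta$. Fix one of these at most $K^2$ alternatives for each point.

In the first case, condition on $u_i=(h_a-h_b)(x_i)$. In the second, drop the restriction on $x_i$ and replace its gap by an independent $u_i$, uniform on $[0,\delta]$. This only enlarges the event. By item (c), the $u_i$ have bounded densities and, given them, the points are independent and admissible. The region $\sum|u_i|\le W/N$ has volume $(2W/N)^k/k!$. Equation (9) now gives Eq. (14).

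For fixed $\omega$ and an integer $q\ge k_0$, consider the critical pairs with $C_1\varepsilon q^2<Q(S)\le C_1\varepsilon(q+1)^2$. By Eqs (13) and (14), and $\binom Nk\le N^k/k!$, their expected number is at most

$$\exp(-q)\sum_k\frac{(C\Lambda\varepsilon q^2)^k}{k!^2}\le\exp\big(-q+2q\sqrt{C\Lambda\varepsilon}\big)\le\exp(-q/2)$$

for small $\varepsilon$. Sum over $q$ and $\omega$, recalling that $D\le r/\varepsilon^2$ and $k_0\ge\varepsilon^{-3}r\log N$. The probability that some critical pair has $Q(S)>C_1\varepsilon k_0^2$ is at most $3N^{CD}\exp(-k_0/2)\le1/(2N)$.

We have obtained the following statement.

**Proposition 1.** Let the Assumption hold, with $\lambda_1=1$. Let $\Lambda$ be sufficiently large, $\varepsilon$ sufficiently small given $\Lambda$, and the constant in Eq. (3) sufficiently large given both. With probability at least $1-1/N$, the sample is regular and every competitive partition satisfies

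$$Ng(U)\ge\Lambda Q(U)-k_0^2\qquad\text{for every set }U. \tag{15}$$

**Proof.** Exclude the two exceptional events of items (d) and (g). The maximizer $S$ of item (f) belongs to a critical pair. Hence $\Lambda Q(U)-Ng(U)\le\Lambda Q(S)\le\Lambda C_1\varepsilon k_0^2\le k_0^2$. ∎

## 4. Results on the algorithm

In Subsections 4.1 and 4.2 we work on the event of Proposition 1 and show that every competitive partition is listed. Subsection 4.3 states the guarantee and proves the lower bound. Subsection 4.4 compares the method with K-means.

### 4.1. The principal directions of the sample

Let $\Pi$ project on the eigenvectors of $\Gamma$ with eigenvalue at least $\varepsilon N/2$. By Eq. (10),

$$\operatorname{rank}\Pi\le Cr/\varepsilon^2,\qquad \Pi_{ii}\le\frac{4|\Gamma_i|^2}{(\varepsilon N)^2}\le\frac{Ct_i}{\varepsilon^2N}.$$

If $m\ge Cr/\varepsilon^2$, this projector occurs in Step 2. So does a scale $\theta\in[8N,16N]$.

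Let $\xi^l$ be column $l$ of $\Xi$. Put $f=(\Gamma/N-\lambda_l)\xi^l$ and $v=(I-\Pi)\xi^l$. By (iv) and Eq. (10), all entries of $f$ are $O(N^{-1/3})$. Since $(\Gamma/N-\lambda_l)v=(I-\Pi)f$ and $\lambda_l>\varepsilon$, we have $|v|\le2|f|/\varepsilon$. The same identity gives

$$\lambda_l|v_i|\le|\Gamma_i||v|/N+|f_i|+\sqrt{\Pi_{ii}}\,|f|\le C\varepsilon^{-1}RN^{-1/3}.$$

For large $N$, every row of $(I-\Pi)\Xi$ therefore has squared norm at most $\varepsilon$. Also $\|\Xi\|^2\le2N$ by (iv). For any vector $d$ supported in a set $S$, with entries in $[-1,1]$, it follows that

$$2|\Xi^Td|^2\le\theta|\Pi d|^2+4\varepsilon|S|^2. \tag{16}$$

### 4.2. The local search and the problem of local minima

Fix a competitive partition $\chi^*$. In Step 2, take the above $\Pi$ and $\theta$, the true sizes $n_a$, and the grid values $\beta_a$ and $z_a$ nearest to $\chi_a^{*T}\Gamma\chi_a^*/n_a^2$ and $\Pi\chi_a^*$. Let $\chi$ be the labeling at the end of Step 3. Let $S$ be the set on which it differs from $\chi^*$, and put $d_a=\chi_a-\chi_a^*$.

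Regard $H$ as a polynomial in the entries of the indicators. Its partial derivatives are

$$\nabla_{ia}(\chi)=\frac2{n_a}\big[\Gamma\chi_a-\theta(\Pi\chi_a-z_a)\big]_i-\beta_a,$$

and $\nabla_{ia}(\chi^*)=\phi^\Gamma_{ia}+O(1/N)$.

Let $i\in S$ have label $a$ in $\chi^*$ and label $b$ in $\chi$. Since Step 3 has stopped,

$$\nabla_{ia}(\chi)-\nabla_{ib}(\chi)+\Big(\frac1{n_a}+\frac1{n_b}\Big)(\Gamma-\theta\Pi)_{ii}\le\frac\theta{N^2}.$$

Combine this with the inequality of Eq. (12) and sum over $S$:

$$g(S)\le\sum_a\frac2{n_a}d_a^T(\Gamma-\theta\Pi)d_a+\frac C{\varepsilon^2N}\sum_{i\in S}t_i .$$

By (i) and Eq. (10), $d_a^T\Gamma d_a\le|\Xi^Td_a|^2+CQ(S)$. Equation (16) then gives

$$Ng(S)+\sum_a|\Xi^Td_a|^2\le C_3Q(S). \tag{17}$$

Next we compare $g_i$ with the numbers $\hat g_i$ of Step 4. By Eq. (12), $N|\hat g_i-g_i|\le Ct_i+C\sum_a|(\Gamma d_a)_i|$. Sum over any set $U$. The part of $\Gamma$ coming from $\Xi\Xi^T$ is bounded using

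$$|u^T\Xi\Xi^Td_a|\le\varepsilon|\Xi^Tu|^2+\varepsilon^{-1}|\Xi^Td_a|^2.$$

After enlarging $C_3\ge1$, we obtain

$$N\sum_{i\in U}|\hat g_i-g_i|\le C_3Q(U\cup S)+C\varepsilon^{-1}\sum_a|\Xi^Td_a|^2. \tag{18}$$

Neither $C_2$ nor $C_3$ depends on $\Lambda$ or $\varepsilon$, so we may fix $\Lambda=2\max(C_2,C_3)$. Equations (15) and (17) give $C_3Q(S)\le k_0^2$. Thus $|S|\le k_0/\sqrt\varepsilon$, and the left side of Eq. (17) is at most $k_0^2$.

Apply Eq. (18) first to $S$. Then apply it to an arbitrary $U$, together with Eq. (15) for $U\cup S$ and $g(U)\ge g(U\cup S)-g(S)$. The results are

$$N\sum_{i\in S}\hat g_i\le Ck_0^2/\varepsilon,\qquad N\sum_{i\in U}\hat g_i\ge\varepsilon|U|^2-Ck_0^2/\varepsilon .$$

If point $i$ has rank $j$, take for $U$ the first $j$ points. Then $Nj\hat g_i\ge\varepsilon j^2-Ck_0^2/\varepsilon$, so $j\le(N\hat g_i+Ck_0)/\varepsilon$. The ranks of the points of $S$ therefore sum to at most $Ck_0^2/\varepsilon^2$. Hence Step 4 lists $\chi^*$ whenever $m\log N\ge Ck_0/\varepsilon$.

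### 4.3. The computational cost of exact clustering

**Proposition 2.** For every $K\ge2$ and $L\ge1$ there are constants $C,\varepsilon>0$ with the following property. Let the Assumption and Eq. (3) hold, and let

$$m\ge C\,(r+\log p/\log N).$$

With probability at least $1-1/N$, the algorithm lists every stable partition with $J\le J^*+\varepsilon\lambda_1N$. In particular, it returns an exact minimizer of $J$. For the smallest such $m$ it uses one diagonalization and $p^{O(1)}N^{O(r)}$ operations of real arithmetic, and the number of these stable partitions obeys the same bound.

**Proof.** Proposition 1 and Subsections 4.1 and 4.2 give the first assertion. The cost was counted in Section 2. ∎

The dependence on $r$ cannot be removed. Recall that the randomized Exponential Time Hypothesis (ETH) excludes randomized algorithms of time $2^{o(n)}$ for 3-SAT in $n$ variables. By [14] and the standard linear-size reductions, it also excludes time $2^{o(p)}$ for Max-Cut on $p$ vertices.

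**Proposition 3.** Let $K=2$. Suppose a randomized algorithm, reading the binary digits of the data, finds an optimal partition with probability at least $3/4$ for every log-concave $\mu$ and every $N$ satisfying Eq. (3). Its time is not polynomial in $N$ and $p$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized ETH, its time is neither $2^{o(r)}(Np)^{O(1)}$ nor $p^{O(1)}N^{o(r/\log r)}$.

**Proof.** Let $B$ be the adjacency matrix of a graph on $p$ vertices, and put $\alpha=p^{-5}$. Let $\eta_j=\sqrt{E_j}\,\gamma_j$, with independent standard exponential $E_j$ and standard Gaussian $\gamma_j$. The $\eta_j$ are Laplace variables, so $x=(I+\alpha B)^{-1}\eta$ is log-concave. Its stable rank is at most $p$.

Let $V$ be the largest between-cluster variance of a bisection of this law. It is the maximum of the same quantity for $u\cdot x$ over unit vectors $u$.

For a symmetric log-concave real $X$, the best threshold is $0$. Indeed, the derivative of the within-cluster variance in the threshold $s$ has the sign of

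$$\big(s-\mathbb E[X\mid X<s]\big)-\big(\mathbb E[X\mid X>s]-s\big),$$

which is non-decreasing by log-concavity and vanishes at $0$. Therefore

$$\sqrt V=\max_{|v|=1}\frac{\Psi(v)}{|(I+\alpha B)v|},\qquad \Psi(v)=\mathbb E|v\cdot\eta|=\sqrt{\tfrac2\pi}\;\mathbb E\sqrt{\textstyle\sum_j v_j^2E_j}.$$

It is known that $\Psi$ attains its maximum $\Psi_0$ on the diagonals $\sigma/\sqrt p$, with $\sigma\in\{\pm1\}^p$ [12]. We need a quantitative form of this fact. Inside the probability simplex, the second derivative of $q\mapsto\mathbb E\sqrt{q\cdot E}$ in a direction $z$ is

$$-\tfrac14\,\mathbb E\frac{(z\cdot E)^2}{(q\cdot E)^{3/2}}\le-\frac{(\mathbb E|z\cdot E|)^2}{4\,\mathbb E(q\cdot E)^{3/2}}\le-c|z|^2 .$$

By symmetry the maximum is at the barycenter. With $\sigma$ the signs of $v$ and $\Delta=|v-\sigma/\sqrt p|$, we get

$$\Psi(v)\le\Psi_0-c\sum_j(v_j^2-1/p)^2\le\Psi_0-c\Delta^2/p.$$

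Here $\Psi_0\in[c,1]$ is explicitly computable. Since $\|B\|\le p$,

$$|(I+\alpha B)v|^{-1}=1-\frac\alpha p\sigma^TB\sigma+O(\alpha p\Delta+\alpha^2p^2).$$

Maximizing over $v$ gives

$$\sqrt V=\Psi_0\Big(1-p^{-6}\min_\sigma\sigma^TB\sigma+O(p^{-7})\Big).$$

For large $p$, knowing $V$ within $p^{-7}$ thus determines the integer $\min_\sigma\sigma^TB\sigma$, and hence the size of the maximum cut.

Finally, $V=\max_{w_1,w_2}\mathbb E\max_a(2w_a\cdot x-|w_a|^2)$. Its empirical version is $(\sum_i|x_i|^2-J^*)/N$. With high probability all points, and so all centroids, have norm at most $p\log^2N$. A net of this ball and Bernstein's inequality show that the two versions differ by at most $(p\log N)^{O(1)}/\sqrt N$ with high probability.

Take for $N$ a sufficiently large fixed power of $p$, so that this error is below $p^{-7}$ and Eq. (3) holds. The digits of the sample can be generated on demand. An optimal partition then solves Max-Cut with probability at least $2/3$, and all the assertions follow. ∎

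### 4.4. Exact partitioning versus K-means: concluding remarks

Single-point transfers cannot be replaced by the K-means stopping rule in Proposition 2. Lederman et al. [18] showed that, in high-dimensional noisy Gaussian models, almost every partition is a K-means equilibrium, while Hartigan's rule avoids this failure.

The same freezing occurs with bounded stable rank. Take a Gaussian source with $p=N^4$, $\lambda_1=1$ and all other eigenvalues equal to $p^{-1/2}$. Then $r\le2$ and $\tau\ge N^2$. For any partition of a regular sample, any point $x_i$ of cluster $a$, and any $b\ne a$,

$$|x_i-w_b|^2-|x_i-w_a|^2\ge\frac{2\tau}N-6\max_{j,l}|G_{jl}|>0$$

for large $N$, by Eq. (10). K-means therefore never changes its initial partition, whether that partition is random or supplied by PDDP. On the same data, Proposition 2 gives the optimum in polynomial time.

The strengths and limits of the result are as follows.

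- For the sources considered, and fixed $K$, the exponent of exact clustering is governed by $r$. For an ellipsoid this is the sum of the fourth powers of the relative semi-axes.
- The constants in the exponent are large, and the algorithm is not proposed as a practical replacement for PDDP followed by K-means. Its output is optimal with high probability but carries no certificate.
- Propositions 2 and 3 leave open whether time $2^{O(r)}(Np)^{O(1)}$ is possible.
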